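# Removing mass splitting from the generalized Euler equations in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical examples of mass splitting in Brenier's relaxation of the incompressible Euler equations come from the endpoint map $x\mapsto -x$. We show that in every dimension $d\ge 2$ this splitting can be removed at no cost. In a ball or a cube, the least action is attained by a flow of measurable maps which preserve volume at every instant and are invertible at any prescribed countable set of times. In the ball, a generic minimizer is such a flow, and a general orthogonal endpoint map forces splitting if and only if $-1$ is a simple eigenvalue. For an anisotropic quadratic pressure in a cube, the answer depends on the rational relations between the frequencies. The existence results follow from an algebraic criterion for Monge plans with a continuum of prescribed marginals, which also answers a question of Friesecke about the time-discrete equations.

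## 1 Introduction

According to Arnold [Ar66], an ideal incompressible fluid moves along geodesics in the space of volume-preserving maps. Shortest geodesics need not exist [Sh87]. Brenier [Bre89] restored existence by letting each particle distribute its mass over many trajectories. His *generalized Euler equations* form a Kantorovich problem with one marginal for each instant of time, and Arnold's principle is the corresponding Monge problem.

Friesecke [Fri26] recently showed that mass-splitting minimizers survive time-discretization, and asked whether in his example *every* minimizer has to split at some time. The question is more fundamental for the original, time-continuous problem. A splitting minimizer does not by itself show that the relaxation is needed. Could a flow of maps achieve exactly the same action?

In the standard examples there are good reasons to expect that it cannot. A flow of homeomorphisms cannot take the three-dimensional ball from $x$ to $-x$, and a smooth flow cannot turn a square by $180^\circ$, since it fixes the corners. Moreover, a minimizing flow of maps is determined by its initial velocity, a function of $d$ variables, and it has to satisfy a constraint at every point of $(d+1)$-dimensional space-time. Nevertheless we prove the following.

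- For the endpoint map $x\mapsto -x$ in a ball or cube of dimension $d\ge2$, Arnold's principle has solutions, and they attain Brenier's minimum (Theorem 5.1 a).
- For an arbitrary orthogonal map of the ball, splitting is forced exactly when $-1$ is a simple eigenvalue (Theorem 5.1 b).
- For $x\mapsto-x$ in the ball, $d\ge2$, the non-splitting minimizers are residual among *all* minimizers (Theorem 5.2).
- In a cube, the pressure $\frac12\sum\alpha_j^2x_j^2$ admits a non-splitting solution if and only if each $\alpha_j$ is a rational linear combination of the others (Theorem 6.1).
- In discrete time, the reflection of the interval has a minimizer which splits at no time, on every time grid (Theorem 7.1). So the answer to Friesecke's question is No.

The constructions all come from one mechanism, presented in section 4. In the last section we discuss what the results say about velocity fluctuations, and what they leave open.

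## 2 Three variational principles

Throughout, $\Omega\subset\mathbb R^d$ is bounded, open and convex, $\mu$ is the uniform probability measure on $\Omega$, and $g_*:\Omega\to\Omega$ preserves $\mu$. Spaces of probability measures carry the narrow topology. We identify absolutely continuous measures with their densities.

### 2.1 Flows of maps

We use Arnold's principle in the form given in [Fri26]:

$$
\min_g\int_\Omega\int_0^T|\partial_tg(x,t)|^2\,dt\,d\mu(x)\quad\text{subject to}\quad g(\cdot,t)_\sharp\mu=\mu\ \ \forall t,\quad g(\cdot,0)=id,\quad g(\cdot,T)=g_* .\tag{A}
$$

The maps $g(\cdot,t)$ are measurable. They are not required to be diffeomorphisms.

### 2.2 Measures on paths

Write $\pi_t(\omega)=\omega(t)$. Brenier's relaxation is the following problem for probability measures $\gamma$ on $C([0,T];\overline\Omega)$:

$$
\min_\gamma\int\int_0^T|\dot\omega|^2\,dt\,d\gamma(\omega)\quad\text{subject to}\quad \pi_{t\sharp}\gamma=\mu\ \ \forall t,\quad(\pi_0,\pi_T)_\sharp\gamma=(id,g_*)_\sharp\mu .\tag{B}
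$$

Suppose that $g_*$ is an orthogonal matrix, and rescale time so that $T=\pi$. Let $E=\ker(g_*+id)$ and write points as $(y,x')\in E\times E^\perp$. By the normal form of orthogonal matrices, $g_*=e^{\pi J}$ on $E^\perp$, with $J$ skew-symmetric and $\|J\|<1$. The next lemma is an instance of Brenier's optimality criterion [Bre89].

**Lemma 2.1.** *Suppose some admissible plan is concentrated on the paths*

$$
\omega(t)=\bigl(y\cos t+v\sin t,\ e^{tJ}x'\bigr),\qquad y,v\in E,\ x'\in E^\perp. \tag{1}
$$

*Then the minimizers of* (B) *are exactly the admissible plans concentrated on these paths.*

**Proof.** Put $p(y,x')=\frac12(|y|^2+|Jx'|^2)$ and $L(\omega)=\int_0^\pi(|\dot\omega|^2-2p(\omega))\,dt$. By incompressibility, $\int L\,d\gamma$ differs from the action by a constant. Let $\omega$ be an $H^1$ path from $(y,x')$ to $g_*(y,x')$. The path $\omega^0=(y\cos t,e^{tJ}x')$ has the same endpoints, solves $\ddot\omega^0=-\nabla p(\omega^0)$, and has $L(\omega^0)=0$. Since $L$ is quadratic, $L(\omega)=L(\omega-\omega^0)$. By Wirtinger's inequality on $H^1_0(0,\pi)$, this is nonnegative, and it vanishes exactly when $\omega-\omega^0=(v\sin t,0)$. ∎

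When $g_*=-id$ we identify the path (1) with the point $z=(x,v)\in\mathbb R^{2d}$, so that

$$
\pi_t(x,v)=x\cos t+v\sin t. \tag{2}
$$

**Lemma 2.2.** *Let $\Omega$ be the image of a product of unit balls under an invertible linear map. There are a bounded open convex set $U\subset\mathbb R^{2d}$ and a probability density $f_\Omega$, continuous and positive on $U$ and zero elsewhere, such that $\pi_{t\sharp}f_\Omega=\mu$ for all $t\in\mathbb R$.*

**Proof.** The assertion is preserved by products and by the maps $(x,v)\mapsto(Qx,Qv)$ with $Q$ invertible. So let $\Omega$ be the unit ball. Regard $z=(x,v)$ as a $d\times2$ matrix and set

$$
U=\{z:|\pi_tz|<1\ \forall t\}=\{z:I_2-z^Tz>0\},\qquad f_\Omega=c_d\det(I_2-z^Tz)^{-1/2}\ \text{ on }U. \tag{3}
$$

Both are invariant under right multiplication by planar rotations, so it suffices to consider $t=0$. For $x=re_1$ with $0\le r<1$ and $v=(v_1,v')$, the determinant is $(1-r^2)(1-|v'|^2)-v_1^2$. Substituting $v=(\sqrt{1-r^2}\,\eta_1,\eta')$ gives

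$$
\int f_\Omega(x,v)\,dv=c_d\int_{|\eta|<1}(1-|\eta|^2)^{-1/2}d\eta ,
$$

which is finite and independent of $r$. Other $x$ reduce to this case by rotation, and we choose $c_d$ to normalize the mass. ∎

By Lemma 2.1, $f_\Omega$ is a minimizer for $g_*=-id$. On the interval it is Brenier's solution

$$
f_1(x,v)=\frac1{2\pi\sqrt{1-x^2-v^2}}. \tag{4}
$$

On the cube it is a product of copies of (4). On the ball it is the familiar law of a $d\times2$ block of a random orthogonal matrix of size $d+2$. In each case every particle splits into a $d$-parameter family of paths.

### 2.3 Discrete time

For a grid $0=t_0<\dots<t_N=T$, problem (B) becomes the multi-marginal transport problem

$$
\min_{\gamma\in\mathcal P(\overline\Omega^{N+1})}\int\sum_{n=1}^N\frac{|\omega_n-\omega_{n-1}|^2}{t_n-t_{n-1}}\,d\gamma\quad\text{subject to}\quad\pi_{n\sharp}\gamma=\mu\ \ \forall n,\quad\omega_N=g_*(\omega_0)\ \ \gamma\text{-a.e.} \tag{D}
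$$

## 3 Mass splitting and Monge plans

### 3.1 Terminology

**Definition.** *A plan is* of Monge form at time $t$ *if, almost everywhere with respect to the plan, the whole path is a Borel function of its position at time $t$. Otherwise it is* mass-splitting at time $t$. *A plan $\gamma$ is a* mixture *of plans with a given property if $\gamma=\mathbb E\,\sigma$ for a random probability measure $\sigma$ which almost surely has that property.*

A minimizer of (B) of Monge form at time $0$ is the law of a flow $g$, and this flow solves (A). If the plan is also of Monge form at time $t$, then $g(\cdot,t)$ is invertible up to null sets.

We will need to measure the amount of splitting. If $\sigma$ is a compactly supported probability measure on $\mathbb R^m$ and $\pi_t:\mathbb R^m\to\mathbb R^d$ is linear, let

$$
V_t(\sigma)=\inf_b\int|z-b(\pi_tz)|^2\,d\sigma(z). \tag{5}
$$

The infimum is over bounded continuous maps $b:\mathbb R^d\to\mathbb R^m$. Bounded Borel maps give the same value, and among these the conditional expectation is optimal. Hence $V_t(\sigma)=0$ if and only if $\sigma$ is of Monge form at time $t$. As an infimum of continuous linear functionals, $V_t$ is upper semicontinuous on the probability measures on a fixed compact set.

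For the maps (2), $V_t(\sigma)$ is upper semicontinuous in $t$ as well. So the times at which $\sigma$ is of Monge form make up a $G_\delta$ set. If this set contains the rationals, it is residual and in particular uncountable.

### 3.2 Previous results

For the reflection of the interval, (4) is the only minimizer of (B) [Bre89, BFS09]. For the half-turn of the disc there are two rigid rotations, and Brenier [Bre89] found a splitting minimizer with the same action. Bernot, Figalli and Santambrogio [BFS09] constructed large families of further minimizers, and Gwóźdź [Gw26] recently found some without rotational symmetry. Rigid rotations also solve the problem in balls of even dimension. To our knowledge, no non-splitting minimizer was known for $g_*=-id$ in a cube, or in a ball of odd dimension.

For (D) with $\Omega=(-1,1)$, $g_*=-id$ and three equal steps, Friesecke [Fri26] gave a minimizer which splits at every time, and two which each split at one intermediate time. Optimality in this case means $\omega_0-\omega_1+\omega_2=0$. We point out that a solution of this equation by measure-preserving bijections can be read off, after an affine change of variables, from the digit-permuting map which Di Marino, Gerolin and Nenna [DGN17] introduced for the repulsive harmonic cost. Theorem 7.1 is therefore of interest mainly for the other grids.

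With finitely many marginals, Monge solutions are usually obtained from twist conditions, which also give uniqueness [KP14]. Costs of Euler type can have non-Monge optimizers [PV21], and for the repulsive harmonic cost Monge solutions may fail to exist [GKR19]. Two older results are closer in spirit to ours. Sudakov [Su79] represented absolutely continuous doubly stochastic measures as mixtures of measure-preserving bijections. Gutmann, Kemperman, Reeds and Shepp [GKRS91] replaced a density bounded by one with an indicator function having the same marginals in finitely many directions. Example (4) shows that such flexibility can disappear completely when infinitely many marginals are prescribed.

Our method borrows the use of localized plane waves, laminates and Baire category from convex integration; see Kirchheim [Ki03] and De Lellis and Székelyhidi [DS09]. The Euler flows of [DS09] satisfy the balance laws for mass and momentum. Here we must keep each particle on a minimizing trajectory, so we perturb the measure on trajectories. The operator which does this in the plane comes from John's work on line integrals [Jo38].

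## 4 How can splitting be undone without changing any marginal?

Let $\pi_t:\mathbb R^m\to\mathbb R^d$, $t\in\mathcal T$, be surjective linear maps, with $m>d$ and an arbitrary index set $\mathcal T$. Prescribing all the marginals $\pi_{t\sharp}\sigma$ amounts to prescribing the Fourier transform of $\sigma$ on the cone

$$
\mathcal C=\bigcup_{t\in\mathcal T}(\ker\pi_t)^\perp .
$$

If no nonzero polynomial vanishes on $\mathcal C$, the marginals determine any compactly supported $\sigma$ [CFR07]. We need a condition in the opposite direction.

**Definition.** *Let $s\in\mathcal T$. A vector $w\in\ker\pi_s$ is an* exchange direction *if there are a real homogeneous polynomial $P$ of positive degree and a nonzero $\zeta\in(\ker\pi_s)^\perp$ with*

$$
P|_{\mathcal C}=0,\qquad\nabla P(\zeta)=w. \tag{6}
$$

*The time $s$ is* flexible *if almost every $w\in\ker\pi_s$ is an exchange direction.*

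**Example.** For the maps (2) with $d=2$, the cone consists of the pairs $(\xi,\eta)$ of parallel vectors. The polynomial $\xi_1\eta_2-\xi_2\eta_1$ vanishes there, and its gradient at $(\xi,0)$ is $(0,\xi^\perp)$. So $s=0$ is flexible. This polynomial is the symbol of John's operator $\partial_{x_1}\partial_{v_2}-\partial_{x_2}\partial_{v_1}$. For $d=1$ the cone is the whole plane, and no time is flexible.

**Theorem 4.1** (Removal of splitting). *Let $U\subset\mathbb R^m$ be bounded, open and convex. Let $f$ be a probability density which is continuous and positive on $U$ and zero elsewhere. Let $I\subset\mathcal T$ be a nonempty, at most countable set of flexible times. Then $f$ is a mixture of probability measures $\sigma$ on $\overline U$ such that*

(i) *$\pi_{t\sharp}\sigma=\pi_{t\sharp}f$ for every $t\in\mathcal T$;*

(ii) *$\sigma$ is of Monge form at every $s\in I$.*

*These measures can all be taken in any prescribed neighbourhood of $f$.*

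**Proof.** Choose an open set $\mathcal O\subset\mathcal P(\overline U)$ which contains $f$ and whose closure lies in the prescribed neighbourhood. Let $\mathcal A$ be the set of densities in $\mathcal O$ which are continuous and positive on $U$ and satisfy (i). Steps 1 to 3 establish the following claim.

> For $F\in\mathcal A$, $s\in I$ and $\varepsilon>0$, there is a finite list of elements of $\mathcal A$ whose average is $F$ and on which the average of $V_s$ is less than $\varepsilon$.

In these three steps we use orthogonal coordinates $z=(x,v)\in(\ker\pi_s)^\perp\times\ker\pi_s$. Functions of $\pi_sz$ are then the same as functions of $x$.

*Step 1. Decomposition into beams.* Fix $0<\delta<1$. We write

$$
F(x,v)=R(x,v)+\sum_{k=1}^M\theta_k(x)\,\beta(v-v_k), \tag{7}
$$

where

- (a) $\beta$ is a smooth probability density supported in $\{|v|<\delta\}$, and $v_k-v_l$ is an exchange direction whenever $k\ne l$;
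- (b) $0\le\theta_k\in C_c^\infty$ and $\operatorname{supp}\theta_k\times(v_k+\operatorname{supp}\beta)\subset U$;
- (c) $R$ is continuous and positive on $U$, zero elsewhere, and $\int R<\delta$.

To obtain this, cut off and mollify a slightly reduced multiple of $F$. This gives $0\le F^0\in C_c^\infty(U)$ with $F^0<F$ on $U$ and $\int(F-F^0)<\delta$. Choose $0\le\chi\in C^\infty_c(\mathbb R^{m-d})$ whose integer translates sum to one, so that $\int\chi=1$. As $h\to0$,

$$
\sum_{k\in\mathbb Z^{m-d}}F^0(x,hk)\,\chi(v/h-k)\longrightarrow F^0(x,v)
$$

uniformly, with all terms supported in a fixed compact subset of $U$. On that subset $F-F^0$ has a positive minimum. For small $h$, take

$$
\theta_k=h^{m-d}F^0(\cdot,hk),\qquad\beta=h^{d-m}\chi(\cdot/h),\qquad v_k=hk,
$$

discard the vanishing terms, and define $R$ by (7). Everything now holds except possibly the condition on $v_k-v_l$. Since $s$ is flexible, that condition holds for almost every tuple $(v_1,\dots,v_M)$. A small displacement of the $v_k$ achieves it and preserves the other properties.

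From now on $M$, $\beta$, the $v_k$ and the function $\Theta=\sum_k\theta_k$ are fixed. By a *state* we mean a tuple $(R,\theta_1,\dots,\theta_M)$ which satisfies (b), (c) and $\sum_k\theta_k=\Theta$, and whose density (7) belongs to $\mathcal A$.

*Step 2. Exchange of mass between two beams.* Consider a state, again with density denoted by $F$, and indices $k\neq l$. Put $w=v_k-v_l$. Take $P$ and $\zeta=(\xi,0)$ as in (6), and let $q$ be the degree of $P$. Define

$$
\kappa(x)=\frac{\theta_k(x)\theta_l(x)}{\max\Theta},\qquad A(x,v)=-\kappa(x)\int_0^1\beta(v-v_l-rw)\,dr .
$$

Then $0\le\kappa\le\min(\theta_k,\theta_l)$. By (b) and the convexity of $U$ we have $A\in C_c^\infty(U)$. Also

$$
w\cdot\nabla_vA=\kappa(x)\,[\beta(v-v_k)-\beta(v-v_l)] .
$$

For $\lambda\ge1$ set

$$
H_\lambda=\operatorname{Re}\Bigl[(i\lambda)^{1-q}\,P(\nabla)\bigl(e^{i\lambda\xi\cdot x}A\bigr)\Bigr].
$$

The Fourier transform of the bracket contains the factor $P$, so it vanishes on $\mathcal C$. Therefore

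$$
\pi_{t\sharp}H_\lambda=0\qquad\text{for every }t\in\mathcal T. \tag{8}
$$

Next, $P(\nabla)(e^{i\lambda\xi\cdot x}A)=e^{i\lambda\xi\cdot x}P(i\lambda\zeta+\nabla)A$. By homogeneity,

$$
P(i\lambda\zeta+\nabla)A=(i\lambda)^qP(\zeta)A+(i\lambda)^{q-1}\nabla P(\zeta)\cdot\nabla A+O(\lambda^{q-2}).
$$

The first term is zero because $\zeta\in\mathcal C$. By (6) we obtain

$$
H_\lambda=\kappa(x)\cos(\lambda\xi\cdot x)\,[\beta(v-v_k)-\beta(v-v_l)]+E_\lambda, \tag{9}
$$

where $E_\lambda$ is smooth, supported in $\operatorname{supp}A$, and uniformly $O(1/\lambda)$. Thus $F\pm H_\lambda$ has the form (7), with

$$
\theta_k^\pm=\theta_k\pm\kappa\cos(\lambda\xi\cdot x),\qquad\theta_l^\pm=\theta_l\mp\kappa\cos(\lambda\xi\cdot x),\qquad R^\pm=R\pm E_\lambda,
$$

and with the other $\theta_j$ unchanged.

For large $\lambda$, both tuples are states. Indeed, the $\theta_j^\pm$ are nonnegative, their supports have not grown, and their sum is $\Theta$. The functions $R^\pm$ are positive, because $R$ has a positive minimum on $\operatorname{supp}A$. By (8), the marginals and the total mass are unchanged, and hence so is $\int R=1-\int\Theta$. Finally, $F\pm H_\lambda\in\mathcal O$ by (9) and the Riemann–Lebesgue lemma.

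*Step 3. Repeated exchange separates the beams.* Define the overlap of a state by

$$
W=\sum_{k<l}\int\theta_k\theta_l\,dx=\frac12\int\Bigl(\Theta^2-\sum_k\theta_k^2\Bigr)dx .
$$

If $W>0$, apply Step 2 to a pair with $\int\theta_k\theta_l\ge W/M^2$. Let $S$ be the Lebesgue measure of $\operatorname{supp}\Theta$. Since $\xi\ne0$, for large $\lambda$ we have

$$
\frac{W^++W^-}2=W-\int\kappa^2\cos^2(\lambda\xi\cdot x)\,dx\le W-\frac13\int\kappa^2\,dx\le W-cW^2 .
$$

The last inequality is Cauchy–Schwarz, with $c=\bigl(3SM^4(\max\Theta)^2\bigr)^{-1}$. The frequency $\lambda$ depends on the state, but $c$ does not. If $W=0$, replace the state by two copies of itself.

After $n$ rounds we have $2^n$ states whose densities average to the original $F$. By Jensen's inequality their mean overlap satisfies $\overline W_{n+1}\le\overline W_n-c\overline W_n^{\,2}$. Hence $\overline W_n\to0$.

It remains to bound $V_s$ by the overlap. Given a state, let $k(x)$ be the first index which maximizes $\theta_k(x)$. For $l\neq k(x)$ we have $\theta_l^2\le\theta_l\theta_{k(x)}\le\sum_{i<j}\theta_i\theta_j$ at $x$, so

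$$
\int\sum_{l\ne k(x)}\theta_l\,dx\le M\sqrt{SW}.
$$

Test (5) with the map $x\mapsto(x,v_{k(x)})$. On $U$, all distances $|v-v_k|$ are at most $D=\operatorname{diam}U+1$. The beam $k(x)$, the remainder $R$ and the other beams therefore contribute

$$
V_s\le\delta^2+D^2\delta+D^2M\sqrt{SW}.
$$

The average of $\sqrt W$ over the $2^n$ states is at most $\overline W_n^{1/2}$. Choosing first $\delta$ small and then $n$ large proves the claim.

*Step 4. Passage to the limit.* Let $s_1,s_2,\dots$ be a sequence in $I$ in which each element occurs infinitely often. Put $F_0=f$. Given $F_{n-1}$, apply the claim with $s=s_n$ and $\varepsilon=2^{-n}$, and choose $F_n$ uniformly at random from the resulting list. Let $\mathcal F_n$ be the finite $\sigma$-algebra generated by the first $n$ choices.

For $\phi\in C(\overline U)$, the sequence $\int\phi F_n$ is a bounded martingale. Using a countable dense set of such $\phi$, we see that almost surely $F_n$ converges to a probability measure $\sigma$, and that

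$$
\mathbb E\Bigl[\int\phi\,d\sigma\Bigm|\mathcal F_n\Bigr]=\int\phi F_n\qquad\text{for all }\phi\in C(\overline U). \tag{10}
$$

In particular $\mathbb E\,\sigma=f$. The limit lies in $\overline{\mathcal O}$. It satisfies (i), since (i) defines a closed set of measures.

On each atom of $\mathcal F_n$, apply (10) to $\phi(z)=|z-b(\pi_{s_n}z)|^2$ and minimize over $b$. This gives

$$
\mathbb E\,V_{s_n}(\sigma)\le\mathbb E\,V_{s_n}(F_n)\le2^{-n}.
$$

Hence almost surely $V_s(\sigma)=0$ for all $s\in I$, which is (ii). ∎

In words, the mechanism is as follows.

- *A diffuse velocity distribution consists of finitely many narrow beams and a thin positive background.*
- *Two beams can trade mass along fine stripes. If the stripes are oriented according to* (6)*, an arbitrarily small adjustment of the background makes the trade invisible in the density at all times.*
- *Trades with random signs are fair games. In the long run, at almost every position, one beam wins all the mass at stake.*

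We now verify flexibility for harmonic motion. For frequencies $\alpha_1,\dots,\alpha_d>0$, let

$$
\pi_t(x,v)=\bigl(x_j\cos\alpha_jt+v_j\sin\alpha_jt\bigr)_{j=1}^d,\qquad t\in\mathbb R. \tag{11}
$$

**Lemma 4.2.** *Suppose that*

$$
\sum_{j=1}^d n_j\alpha_j=0\quad\text{for some integers }n_1,\dots,n_d,\text{ all of them nonzero}. \tag{12}
$$

*Then every time is flexible for the maps* (11)*. In particular, every time is flexible for the maps* (2) *when $d\geq 2$.*

**Proof.** Identify $(x,v)$ with $x+iv\in\mathbb C^d$. Then $(\ker\pi_t)^\perp$ is the image of $\mathbb R^d$ under the rotation $O_t:\zeta\mapsto(e^{i\alpha_jt}\zeta_j)_j$. Consider the real homogeneous polynomial

$$
P(\zeta)=\operatorname{Im}\Bigl(\prod_{n_j>0}\zeta_j^{\,n_j}\prod_{n_j<0}\bar\zeta_j^{\,|n_j|}\Bigr).
$$

It vanishes on $\mathbb R^d$, and by (12) it is invariant under every $O_t$. So it vanishes on $\mathcal C$, and it is enough to treat $s=0$. At a real point $\xi$ with nonzero entries,

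$$
\nabla P(\xi)=\Bigl(\prod_j\xi_j^{|n_j|}\Bigr)\Bigl(0,\ \Bigl(\frac{n_1}{\xi_1},\dots,\frac{n_d}{\xi_d}\Bigr)\Bigr)\in\mathbb R^d\times\mathbb R^d.
$$

Given $(0,w)\in\ker\pi_0$ with all $w_j\ne0$, take $\xi_j=n_j/w_j$ and divide $P$ by the nonzero prefactor. This yields (6). For the maps (2), use $n=(1,\dots,1,1-d)$. ∎

## 5 Orthogonal endpoint maps

In this section $T=\pi$, and $I\subset[0,\pi]$ is any at most countable set containing $0$.

**Theorem 5.1** (Solvability of Arnold's principle).

a) *Let $d\ge2$ and $g_*=-id$. Let $\Omega$ be a ball, a cube, or any other domain as in Lemma 2.2. Then $f_\Omega$ is a mixture of minimizers of* (B) *which are of Monge form at every time in $I$. In particular, there is a bounded measurable vector field $u$ such that*

$$
g(x,t)=x\cos t+u(x)\sin t \tag{13}
$$

*preserves $\mu$ for every $t$, is invertible up to null sets for every $t\in I$, and solves* (A).

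b) *Let $d\geq1$. Let $\Omega$ be the unit ball and $g_*\in O(d)$, or let $\Omega=(-1,1)^d$ and let $g_*\in O(d)$ be diagonal. Let $k$ be the multiplicity of $-1$ as an eigenvalue of $g_*$. If $k\neq1$, then* (B) *has a minimizer of Monge form at every time in $I$. If $k=1$, the minimizer of* (B) *is unique and is mass-splitting at every time.*

Thus in the three-dimensional ball, reflection in a plane forces splitting and reflection in the centre does not, although both reverse orientation. The half-turn of the square is the product of two problems in which splitting is forced, yet it has non-splitting solutions. Each coordinate of the initial position supplies the randomness needed by the other.

**Proof.** a) Apply Theorem 4.1 to $f_\Omega$, using Lemmas 2.2 and 4.2. The resulting measures are admissible, because they satisfy (i) and $\pi_\pi=-\pi_0$. They are minimizers by Lemma 2.1. Monge form at time $0$ means $v=u(x)$.

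b) *Step 1. Existence.* Use the coordinates of section 2.2. The slice of $\Omega$ over $x'$ is $r(x')\Omega_k$. For the ball, $\Omega_k$ is the $k$-dimensional unit ball and $r(x')=\sqrt{1-|x'|^2}$. For the cube, $\Omega_k=(-1,1)^k$, $r=1$ and $J=0$. In both cases $r$ and the $x'$-marginal $\mu'$ of $\mu$ are invariant under $e^{tJ}$.

If $k=0$, the rigid motion $e^{tJ}$ is a minimizer by Lemma 2.1. Otherwise, let $Z$ be a random point of $\mathbb R^{2k}$ such that $\pi_tZ$ is uniform on $\Omega_k$ for all $t$. Let $x'$ be independent of $Z$, with law $\mu'$. The law of

$$
\omega(t)=\bigl(r(x')\,\pi_tZ,\ e^{tJ}x'\bigr) \tag{14}
$$

is admissible, so it is a minimizer by Lemma 2.1. The position $\omega(t)$ determines $x'$ and $\pi_tZ$. If $k\ge2$, take the law of $Z$ to be one of the Monge plans from a). Then $\omega(t)$ determines the path for each $t\in I$.

*Step 2. The case $k=1$.* Taking $Z$ with density $f_1$ shows that Lemma 2.1 applies. So every minimizer has the form (14), for some joint law of $(Z,x')$. By incompressibility, $\pi_tZ$ is uniform on $(-1,1)$ and independent of $x'$ for each $t\in[0,\pi]$. This determines

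$$
\mathbb E\exp\bigl(ia\,\pi_tZ+i\eta\cdot x'\bigr)\qquad\text{for all }a\in\mathbb R,\ t\in[0,\pi],\ \eta\in E^\perp.
$$

The vectors $a(\cos t,\sin t)$ fill $\mathbb R^2$, so the joint law is determined: $Z$ has density $f_1$ and is independent of $x'$. Given $\omega(t)$, the conditional law of $Z$ has no atoms. Hence the plan splits at every time. ∎

In the ball much more is true. The Monge minimizers are the typical ones.

**Theorem 5.2** (Generic minimizers do not split). *Let $\Omega$ be the unit ball, $d\ge2$ and $g_*=-id$. In the compact set of all minimizers of* (B)*, those of Monge form at every time in $I$ make up a dense $G_\delta$ subset.*

In particular, all the splitting minimizers for the half-turn of the disc in [Bre89, BFS09, Gw26] are limits of exact solutions of (A) with the same endpoints.

**Proof.** By Lemma 2.1, the minimizers correspond to the set $\mathcal M$ of probability measures on $\mathbb R^{2d}$ with $\pi_{t\sharp}\sigma=\mu$ for all $t$. They are supported in $\overline U$, with $U$ as in (3), so $\mathcal M$ is compact. The sets $\{\sigma\in\mathcal M:V_s(\sigma)<\varepsilon\}$ are open. By Baire's theorem it suffices to show that each is dense. Fix $\sigma\in\mathcal M$, $s\in I$ and $0<h<1$.

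*Step 1. Smoothing most of the mass.* Let $Z$ have law $\sigma$. Let $Z'$ be independent of $Z$, with a smooth radial density compactly supported in the open unit ball of $\mathbb R^{2d}$. The law $\sigma_h$ of $(1-h)Z+hZ'$ has a smooth density supported in $U$. Its marginal $\pi_{t\sharp}\sigma_h$ is radial, independent of $t$, and at most $(1-h)^{-d}\mu$. Hence

$$
F_h=(1-h)^{d+1}\sigma_h+hf_\Omega
$$

is continuous and positive on $U$, and $\varrho_h=\mu-\pi_{t\sharp}F_h$ is a nonnegative radial measure independent of $t$. As $h\to0$, we have $F_h\to\sigma$, and the mass $a_h$ of $F_h$ tends to one.

*Step 2. Filling the gap with circular orbits.* Distribute $x$ according to $\varrho_h$. Given $x$, distribute $v$ uniformly on $\{v:v\perp x,\ |v|=|x|\}$, which is nonempty since $d\ge2$. The resulting measure $\nu_h$ is invariant under the diagonal action of $O(d)$, and $|\pi_tz|=|x|$ on its support. Therefore $\pi_{t\sharp}\nu_h=\varrho_h$ for all $t$.

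*Step 3. Removing the splitting.* By Theorem 4.1 there is a measure $\tau_h$ of Monge form at time $s$, with the same marginals as $F_h/a_h$, and within distance $h$ of $F_h/a_h$ in a fixed metric for the narrow topology. Then $a_h\tau_h+\nu_h$ belongs to $\mathcal M$ and converges to $\sigma$. Testing (5) with the $\overline U$-valued Monge map of $\tau_h$ gives

$$
V_s(a_h\tau_h+\nu_h)\le(1-a_h)(\operatorname{diam}U)^2\longrightarrow0. \qquad ∎
$$

The vector fields we construct are very irregular. In odd dimensions this cannot be avoided.

**Proposition 5.3.** *Let $d$ be odd, and suppose that* (13) *preserves $\mu$ for all $t\in[0,\pi]$. Then $u$ does not agree with any $C^1$ vector field on a set of positive measure.*

**Proof.** Suppose $u=\tilde u$ on such a set $K$, with $\tilde u\in C^1$. Put $\Delta(x,t)=\det(\cos t\,I_d+\sin t\,D\tilde u(x))$. For compact $K'\subset K$, volume preservation and the area formula give

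$$
|K'|\le|g(K',t)|\le\int_{K'}|\Delta(x,t)|\,dx .
$$

So for almost every $x\in K$ we have $|\Delta(x,t)|\ge1$ for all rational $t\in[0,\pi]$, and then for all $t\in[0,\pi]$. This is impossible, since $\Delta(x,\cdot)$ passes continuously from $1$ to $-1$. ∎

## 6 Anisotropic pressure: an arithmetic alternative

Let $\Omega=(-1,1)^d$, $T>0$, and

$$
p(x)=\frac12\sum_{j=1}^d\alpha_j^2x_j^2,\qquad\alpha_j>0 .
$$

A *generalized solution with pressure $p$* is a plan with $\pi_{t\sharp}\gamma=\mu$ for all $t\in[0,T]$ which is concentrated on solutions of $\ddot\omega=-\nabla p(\omega)$, that is, on the paths (11). One such solution always exists, namely

$$
f_\Omega(x,v)=\prod_{j=1}^df_1(x_j,v_j).
$$

If $T\max_j\alpha_j\le\pi$, each of these paths minimizes $\int(|\dot\omega|^2-2p(\omega))\,dt$ for its endpoints, by Wirtinger's inequality. A solution of Monge form at time $0$ then solves (A) for its own endpoint map $g(\cdot,T)$. We ask which of these pressures can be produced by a flow of maps.

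**Theorem 6.1.** a) *Suppose each $\alpha_j$ is a rational linear combination of the others. Then for every nonempty, at most countable set $I\subset[0,T]$, $f_\Omega$ is a mixture of generalized solutions with pressure $p$ which are of Monge form at all times in $I$.*

b) *Otherwise, every generalized solution with pressure $p$ is mass-splitting at every time.*

In a square, then, splitting can be avoided exactly when $\alpha_1/\alpha_2$ is rational. This holds however short the time interval is.

**Proof.** a) The relations $\{n\in\mathbb Q^d:n\cdot\alpha=0\}$ form a vector space. By assumption it is contained in no coordinate hyperplane, so it is not contained in their union. Clearing denominators gives (12). Now apply Lemma 4.2 and Theorem 4.1.

b) After relabelling, every $n\in\mathbb Z^d$ with $n\cdot\alpha=0$ has $n_d=0$. Let $\sigma$ be the law of $x+iv\in\mathbb C^d$ under a generalized solution. It has compact support, because the positions at time $0$ and at a small positive time are bounded. Its Fourier transform is therefore analytic. For $\xi\in\mathbb R^d$, incompressibility gives

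$$
\hat\sigma\bigl(\xi_1e^{i\vartheta_1},\dots,\xi_de^{i\vartheta_d}\bigr)=\hat\mu(\xi) \tag{15}
$$

for $\vartheta=t\alpha$ with $t\in[0,T]$. By analyticity this extends to all real $t$. By continuity it extends to the closure of the line $\mathbb R\alpha$ in $(\mathbb R/2\pi\mathbb Z)^d$.

By Kronecker's theorem, this closure consists of all $\vartheta$ such that $n\cdot\vartheta\in2\pi\mathbb Z$ for every $n\in\mathbb Z^d$ with $n\cdot\alpha=0$. It therefore contains $(s\alpha_1,\dots,s\alpha_{d-1},\vartheta_d)$ for all $s$ and $\vartheta_d$. For fixed $s$, equation (15) now determines the joint law of

$$
\bigl(\omega_1(s),\dots,\omega_{d-1}(s),\,x_d,\,v_d\bigr).
$$

This law must be the same as under $f_\Omega$, so it is absolutely continuous on $\mathbb R^{d+1}$. Consequently $(x_d,v_d)$ is not a function of $\omega(s)$. ∎

## 7 The time-discrete equations

With finitely many times, the obstruction in one dimension disappears as well.

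**Theorem 7.1.** *Let $d\ge1$, let $\Omega$ be as in Lemma 2.2, and let $g_*=-id$. On every time grid,* (D) *has a minimizer of the form $(id,g_1,\dots,g_{N-1},-id)_\sharp\mu$, where each $g_n$ preserves $\mu$ and is invertible up to null sets.*

**Proof.** *Step 1. A diffuse minimizer.* Put $m_2=\int|x|^2d\mu$. For any admissible $\gamma$, the coordinates $\omega_0,\dots,\omega_N$ lie on the sphere of radius $\sqrt{m_2}$ in $L^2(\gamma;\mathbb R^d)$, and $\omega_N=-\omega_0$. Let $\delta_n\in[0,\pi]$ be the angle between $\omega_{n-1}$ and $\omega_n$. The triangle inequality on the sphere gives $\sum\delta_n\ge\pi$, and the cost of $\gamma$ is

$$
4m_2\sum_{n=1}^N\frac{\sin^2(\delta_n/2)}{t_n-t_{n-1}}. \tag{16}
$$

Minimize (16) over all $\delta\in[0,\pi]^N$ with $\sum\delta_n\ge\pi$. By monotonicity, a minimizer satisfies $\sum\delta_n=\pi$. Put $\vartheta_0=0$ and $\vartheta_n=\delta_1+\dots+\delta_n$. For the maps (2),

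$$
\pi_{\vartheta_n}-\pi_{\vartheta_{n-1}}=2\sin(\delta_n/2)\,\pi_{(\vartheta_n+\vartheta_{n-1}+\pi)/2}.
$$

So the image of $f_\Omega$ under $z\mapsto(\pi_{\vartheta_0}z,\dots,\pi_{\vartheta_N}z)$ is admissible and has cost (16). It is therefore a minimizer of (D).

*Step 2. Flexibility.* Let $\mathcal T=\{\vartheta_0,\dots,\vartheta_N\}$. Fix $s\in\mathcal T$ and $0\ne w\in\ker\pi_s$. For each $t\in\mathcal T$ with $\ker\pi_t\neq\ker\pi_s$, choose $k_t\in\ker\pi_t\setminus\ker\pi_s$. Choose $0\ne\zeta\in(\ker\pi_s)^\perp$ with $k_t\cdot\zeta\neq0$ for these finitely many $t$. Then

$$
P(\eta)=(w\cdot\eta)\prod_t\frac{k_t\cdot\eta}{k_t\cdot\zeta}
$$

satisfies (6).

*Step 3. Conclusion.* By Theorem 4.1 with $I=\mathcal T$, the minimizer from Step 1 is a mixture of admissible plans of Monge form at every grid time. The cost is linear, so almost all of these plans are minimizers. ∎

## 8 Does the fluid need velocity fluctuations?

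As discussed in [Fri26], Brenier's model differs from Euler's by allowing several velocities at one point, as kinetic theory does. For the maps (2), the change of variables $z\mapsto(\omega(t),\dot\omega(t))$ is orthogonal. So $V_t$ is precisely the mean square of these velocity fluctuations at time $t$, a kind of temperature.

Our results show that the variational principle need not determine this temperature. In the three-dimensional ball, the minimizer $f_\Omega$ has constant positive temperature. Yet it is an average of minimizers which have temperature zero initially and on a residual set of times. All of them have the same density, pressure, endpoints and action. In this example the fluctuations at the initial time can be read as uncertainty about a deterministic flow. In the situations of Theorem 5.1 b) with $k=1$ and of Theorem 6.1 b), no such reading is possible.

Finally, we emphasize what has not been proved. A residual set of times can have measure zero. We do not know whether, in the square or the three-dimensional ball, there is a minimizer with $V_t=0$ for *almost every* $t$. Our flows solve Arnold's principle and the Lagrangian equation $\partial_t^2g=-\nabla p(g)$. The stronger property would make them weak solutions of Euler's partial differential equation as well.
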